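# Input Iteration for Infinite-Horizon Discounted Programs: A Proof by Translation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $I(v)$ be the least initial state from which a discounted dynamic program can earn the value $v$. Ben-Israel and Flåm used epi-convergence to identify the cluster points of a recursion for $I$. We give a short, self-contained proof under their hypotheses: the states form a closed interval unbounded above, the data are regular and monotone, and the reward is bounded and strictly increasing in the state. The recursion preserves order and sends $I(\cdot+s)$ to $I(\cdot+\delta s)$, where $\delta$ is the discount factor. Its iterates are therefore trapped between two translates of $I$ that close in on each other. This gives convergence in $[-\infty,+\infty]$ for every $v$, from any bounded initial value function, and without sup-compactness.

**Key Words.** Inverse dynamic programming, discounting, input iteration, order-preserving operators, generalized inverses.

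## 1. Introduction

Two questions can be asked about a process that turns a resource into rewards:

(P) Primal Problem. What is the largest value $V(x)$ that the input $x$ can earn?

(D) Dual Problem. What is the smallest input $I(v)$ that can earn the value $v$?

The inverse relation between these problems was developed by Iwamoto (Refs. 1 and 2). For discounted programs, Ben-Israel and Flåm (Ref. 3, Theorem 3.2) approximated $I$ by a recursively defined sequence $I^{(T)}$. They proved that every cluster point of $I^{(T)}(v)$ is $I(v)$, and they deduced convergence when $V$ is sup-compact.

Their proof, the only one known to us, has four parts. It invokes the uniform convergence of value iteration. It identifies each $I^{(T)}$ with the inverse of a value iterate. It verifies the two inequalities of epi-convergence for auxiliary penalty functions, one of them by a diagonalization lemma. Finally, it passes to cluster points of minimizers. The textbook argument for convergence of quantiles (Ref. 4, Lemma 21.2) could replace the last two parts, but the first two would remain.

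The convergence proof below uses none of the four. It rests on the observation that the recursion can be solved exactly when started from a translate of $I$. Any other start is compared with two such solutions, and the conclusion follows from $\delta^T\to0$. No regularity of the iterates has to be tracked.

The ingredients have precedents. Combining monotonicity with discounting is Blackwell's idea (Ref. 5); here the constant is added to the argument of a function instead of its value. A similar contraction along the reward axis occurs for distributional Bellman operators (Ref. 6), and Ref. 7 studies the transfer of properties between order-conjugate programs in general. The case $s=0$ of our identity (8) is the optimality principle of Ref. 3, Theorem 3.1(ii), and our calculation is theirs with a shift inserted. No result of these papers is assumed.

Section 2 states the hypotheses and proves the required facts about $V$. Section 3 proves the theorem (Theorem 3.1). Section 4 shows that its bounds are attained.

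## 2. Model

States lie in $\mathbf X\subseteq\mathbb R$ and controls in a topological space $\mathbf U$. A control sequence is *admissible from* $x=x_0$ if $u_t\in U(x_t)$ for all $t\ge0$, where $x_{t+1}=f(x_t,u_t)$. The optimal value is

$$V(x):=\sup\sum_{t=0}^\infty\delta^t r(x_t,u_t),$$

the supremum being taken over these sequences. The following hypotheses on the model are those of Ref. 3, Theorem 3.2.

**Assumption 2.1. Regularity.**

(i) $\mathbf X$ is closed, connected, and unbounded above.

(ii) The correspondence $U$ from $\mathbf X$ to $\mathbf U$ is upper semicontinuous (usc), with nonempty compact values.

(iii) $f:\mathbf X\times\mathbf U\to\mathbf X$ is continuous, $r:\mathbf X\times\mathbf U\to\mathbb R$ is bounded and usc, and $0<\delta<1$.

**Assumption 2.2. Monotonicity.** For all states $x<y$ and all controls $u$,

$$U(x)\subseteq U(y),\qquad f(x,u)\le f(y,u),\qquad r(x,u)<r(y,u).$$

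For bounded $W:\mathbf X\to\mathbb R$, put

$$BW(x):=\sup_{u\in U(x)}\{r(x,u)+\delta W(f(x,u))\}.\tag{1}$$

The function $V$ is bounded, and splitting off the first control gives $V=BV$.

We need one half of Berge's maximum theorem (Ref. 8): *if $W$ is bounded and usc, then the supremum in (1) is attained and $BW$ is usc.* Indeed, the expression $g(x,u)$ in braces is usc, so it has a maximum on the compact set $U(x)$. If $BW(x)<b$, the open set $\{g<b\}$ contains $\{x\}\times U(x)$. By compactness, it contains a product $N\times O$ of open sets with $x\in N$ and $U(x)\subseteq O$. For $y$ near $x$, we have $y\in N$ and $U(y)\subseteq O$, and so $BW(y)<b$.

**Proposition 2.1.** Under Assumptions 2.1 and 2.2, $V$ is usc and strictly increasing, and

$$V(x)=\max_{u\in U(x)}\{r(x,u)+\delta V(f(x,u))\}.\tag{2}$$

**Proof.** We compare $V$ with its upper envelope, a device familiar from viscosity solutions (Ref. 9). Let $W$ be the least usc majorant of $V$; it is bounded. Since $BW$ is a usc majorant of $BV=V$, we have $W\le BW$. Thus

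$$0\le W-V\le BW-BV\le\delta\sup(W-V),$$

which forces $W=V$. So $V$ is usc, and (2) follows.

Let $x<y$. By Assumption 2.2 and induction on $t$, a control sequence admissible from $x$ is admissible from $y$, with states and rewards at least as large. Hence $V$ is nondecreasing. If $u$ attains the maximum in (2) at $x$, then

$$V(y)\ge r(y,u)+\delta V(f(y,u))>r(x,u)+\delta V(f(x,u))=V(x).\qquad\square$$

## 3. Input Optimization

Infima and limits are taken in $[-\infty,+\infty]$, with $\inf\emptyset=+\infty$. The optimal input is

$$I(v):=\inf\{x\in\mathbf X:V(x)\ge v\},\qquad v\in\mathbb R.$$

We first verify two standard properties of generalized inverses; compare Ref. 10.

**Proposition 3.1.** Under Assumptions 2.1 and 2.2, for $x\in\mathbf X$ and $v\in\mathbb R$,

$$x\ge I(v)\iff V(x)\ge v,\tag{3}$$

and $I:\mathbb R\to[-\infty,+\infty]$ is continuous.

**Proof.** The set $\{V\ge v\}$ is closed and contains, with any state, all larger states. This gives (3).

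Since $V$ is strictly increasing, $I(V(x))=x$. The range of $I$ thus contains $\mathbf X$ and is contained in $\mathbf X\cup\{\inf\mathbf X,+\infty\}$, so it is an interval. A nondecreasing function whose range is an interval has no jumps. $\square$

For any $J:\mathbb R\to[-\infty,+\infty]$, define

$$HJ(v):=\inf\{x\in\mathbf X: f(x,u)\ge J(\delta^{-1}(v-r(x,u)))\text{ for some }u\in U(x)\}.\tag{4}$$

Raising $J$ shrinks the set in (4), so $H$ preserves order:

$$J\le K\ \Longrightarrow\ HJ\le HK.\tag{5}$$

**Theorem 3.1. Input Iteration.** Let Assumptions 2.1 and 2.2 hold, and let $V^{(0)}:\mathbf X\to\mathbb R$ be any bounded function. Put

$$I^{(0)}(v):=\inf\{x\in\mathbf X:V^{(0)}(x)\ge v\},\qquad I^{(T+1)}:=HI^{(T)},\tag{6}$$

and let $c:=\sup|V^{(0)}-V|$. Then, for every $v\in\mathbb R$,

$$I(v-\delta^Tc)\le I^{(T)}(v)\le I(v+\delta^Tc),\qquad T=0,1,\ldots,\tag{7}$$

and $I^{(T)}(v)\to I(v)$ in $[-\infty,+\infty]$.

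**Proof.** For real $s$, write $I_s(v):=I(v+s)$. By (3),

$$f(x,u)\ge I_s(\delta^{-1}(v-r(x,u)))\iff r(x,u)+\delta V(f(x,u))\ge v+\delta s.$$

By (2), some $u\in U(x)$ satisfies the right-hand inequality exactly when $V(x)\ge v+\delta s$. Taking the infimum of these $x$ gives

$$HI_s=I_{\delta s}.\tag{8}$$

From $V-c\le V^{(0)}\le V+c$ we get $I_{-c}\le I^{(0)}\le I_c$. Apply $H$ to these inequalities $T$ times. By (5) and (8), the result is (7). Both bounds in (7) tend to $I(v)$, because $I$ is continuous. $\square$

Both conclusions of Ref. 3, Theorem 3.2, follow: each cluster point of $I^{(T)}(v)$ equals $I(v)$, and the sequence converges. We did not use their hypotheses that $V^{(0)}$ be usc and nondecreasing, or that $V$ be sup-compact. The next two remarks complete the comparison with Ref. 3; the proof above does not depend on them.

**Remark 3.1.** Ref. 3 writes the infima in (6) as minima. For usc nondecreasing $V^{(0)}$, they are indeed attained whenever finite, by the following argument from that paper. The operator $B$ preserves the class of bounded, usc, nondecreasing functions. For $W$ in this class, (3) holds with $W$ in place of $V$ and $J(v):=\inf\{W\ge v\}$ in place of $I(v)$, by the same proof. The set in (4) is then $\{BW\ge v\}$. By induction, the set defining $I^{(T)}(v)$ is the closed set $\{B^TV^{(0)}\ge v\}$.

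**Remark 3.2.** Suppose only that $\mathbf X$ is nonempty and closed and that $r$ is nondecreasing in $x$, the other hypotheses being unchanged. Then $I$ may have jumps, but the proofs of (2), (3), (7), (8), and Remark 3.1 still apply.

By (3), for real $b$, the set $\{I\le b\}$ is either empty or equal to $(-\infty,V(x_b)]$, where $x_b$ is the largest state not exceeding $b$. So $I$ is lower semicontinuous, and (7) gives $\liminf I^{(T)}(v)\ge I(v)$. Convergence follows under either of two conditions.

(a) $V^{(0)}\ge V$, which holds if $V^{(0)}\ge(1-\delta)^{-1}\sup r$. Then $I^{(T)}\le I$, by (5) and (8).

(b) $V^{(0)}$ is usc and nondecreasing, and each state $x$ is a limit of states $x^n$ with $B^TV^{(0)}(x^n)\ge V(x)$ for large $T$. This is the condition of Ref. 3, Remark 3.1. If $V(x)\ge v$, our Remark 3.1 gives $\limsup_T I^{(T)}(v)\le x^n$ for every $n$. Letting $n\to\infty$ and taking the infimum over $x$ gives $\limsup I^{(T)}(v)\le I(v)$.

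## 4. Example

Let there be a single control, and take

$$\mathbf X=[0,\infty),\qquad f(x,u)=x,\qquad r(x,u)=(1-\delta)\frac{x}{1+x}.$$

Then $V(x)=x/(1+x)$, and

$$I(v)=\begin{cases}0,&v\le0,\\ v/(1-v),&0<v<1,\\ +\infty,&v\ge1.\end{cases}$$

Start from $V^{(0)}=V-s$, so that $c=|s|$ and $I^{(0)}=I_s$. By (8),

$$I^{(T)}(v)=I(v+\delta^Ts).$$

The upper bound in (7) is thus an equality for $s>0$, and the lower bound is an equality for $s<0$. In the latter case, the numbers $I^{(T)}(1)$ are finite and tend to $I(1)=+\infty$, which is why limits are taken in the extended line.

For $v<1$, the set $\{V\ge v\}$ is unbounded above, so $V$ is not sup-compact. The same is true of every nonempty upper level set of $V$ under Assumptions 2.1 and 2.2. It therefore matters that Theorem 3.1 gives convergence without that condition.

Finally, replace $r$ by $0$ and take $V^{(0)}=-1$. Then $I(0)=0$, whereas (8) gives $I^{(T)}(0)=I(\delta^T)=+\infty$ for all $T$. Strict monotonicity of the reward cannot simply be omitted from Theorem 3.1.
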